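\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Approximate boundary controllability of a singular/degenerate wave equation from two short pulses or three instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for how long a control at $x=0$ has to be switched on in order to steer
\[
u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0,\qquad x\in(0,1),
\]
where $0\le\alpha<2$ and $(1-\alpha-\beta)^2\ge4\mu$. Let $T_*=4/(2-\alpha)$, and let $\nu$ be the Bessel index of the equation. A finite union of open time intervals of total length less than $T_*$ gives approximate controllability if and only if $\nu-\frac12\notin\Z$ and two of its points differ by a nonzero multiple of $T_*$. We also characterize the finite sets of instants at which Dirac masses and their derivatives give approximate controllability. Over all time horizons, the least number of instants is two if $\nu$ is rational and $\nu-\frac12\notin\Z$, and three if $\nu$ is irrational. No finite set works if $\nu-\frac12\in\Z$.

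For $\nu-\frac12\notin\Z$ and two pulses of small length $\eps$ at distance $nT_*$, the logarithm of the cost of a small error $\eta$, for data with one extra derivative, has exact order $\eta^{-1}\log(1/\eps)$ if $n(\nu-\frac12)\in\Z$, and $(\eps\eta)^{-1}$ otherwise. The proofs use the Stokes phenomenon for Hankel functions.
\end{abstract}

\section{Introduction and main results}
Gueye \cite{gueye} showed that a weakly degenerate string can be controlled exactly from its degenerate end. For controls at the regular end, more general coefficients are treated in \cite{acl,fms}. In higher dimension, the sharp observation time for an inverse-square boundary potential on the ball was recently found by Wei \cite{wei}.

Our starting point is the work of L\'opez-Garc\'ia \cite{lg}. There the Lagrange bracket is used to define a control at the singular endpoint for a three-parameter family of equations, and exact controllability is proved in every time larger than $T_*=4/(2-\alpha)$. The Bessel index $\nu$ enters the state space but has no effect on this threshold.

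In all these results the control may act during a whole time interval. We ask \emph{at which times it really has to act}. Exact controllability needs a set of times of measure at least $T_*$, by Landau's density theorem \cite{landau67}. For the classical string, d'Alembert's formula shows that approximate controllability needs as much. It turns out that the classical string is exceptional in the family of \cite{lg}, and that the answer depends on the arithmetic of $\nu$.

\medskip
Throughout the paper $0\le\alpha<2$ and $\beta,\mu\in\R$ satisfy $\Delta:=(1-\alpha-\beta)^2-4\mu\ge0$, and
\[
\kappa=\frac{2-\alpha}2,\qquad \sigma=\frac{1-\alpha-\beta}2,\qquad \nu=\frac{\sqrt\Delta}{2\kappa},\qquad T_*=\frac2\kappa,\qquad \theta=\pi\Big(\nu-\frac12\Big).
\]
We study the system
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0&&\text{in }(0,1)\times(0,T),\\
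&(B_\nu u)(t)=f(t),\quad u(1,t)=0&&\text{in }(0,T),\\
&(u,u_t)(0)=U_0,
\end{aligned}\right.
\end{equation}
where $B_\nu u=\lim_{x\to0^+}x^{-\sigma+\sqrt\Delta/2}u$ for $\nu>0$, and $B_0u=\lim_{x\to0^+}u/(x^\sigma\log(1/x))$. The state $U=(u,u_t)$ is measured in the spaces
\[
X_s=\mathcal H^{s+1/2-\nu}\times\mathcal H^{s-1/2-\nu},\qquad X=X_0,
\]
described in Section \ref{s2}. For $\alpha=\beta=\mu=0$ we have $\nu=\frac12$ and $X=L^2\times H^{-1}$.

Let $E\subset(0,T)$ be open. We call \eqref{problem} \emph{approximately controllable from $E$} if, for all $U_0,U_T\in X$ and $\eta>0$, some $f\in L^2(0,T)$ vanishing outside $E$ gives $\|U(T)-U_T\|_X\le\eta$. Two instants are \emph{congruent} if their difference is a nonzero integer multiple of $T_*$.

\begin{theorem}\label{pulses}
Let $E\subset(0,T)$ be a finite union of open intervals with $|E|<T_*$. System \eqref{problem} is approximately controllable from $E$ if and only if $\nu-\frac12\notin\Z$ and $E$ contains two congruent instants.
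\end{theorem}

So for $\nu-\frac12\notin\Z$, two arbitrarily short pulses at distance $T_*$ suffice, although no single interval shorter than $T_*$ does. We next shrink the pulses to points. For a finite set $Z\subset(0,T)$, approximate controllability \emph{from $Z$} is defined as above, with controls
\[
f=\sum_{t\in Z}\sum_{m=0}^Nf_{t,m}\,\delta_t^{(m)},\qquad f_{t,m}\in\mathbb C,\quad N\text{ arbitrary}.
\]
The state may leave $X$ between the impulses, but $U(T)$ must belong to $X$. We call $Z$ \emph{resonant} if it contains three mutually congruent instants, or two instants at distance $nT_*$, where $n\ge1$ is an integer with $n(\nu-\frac12)\in\Z$.

\begin{theorem}\label{instants}
Let $Z\subset(0,T)$ be finite. System \eqref{problem} is approximately controllable from $Z$ if and only if $\nu-\frac12\notin\Z$ and $Z$ is resonant.
\end{theorem}

Resonance also governs the cost of $L^2$ controls. Put $Z_\eps=Z+(-\eps,\eps)$. Let $K(\eps,\eta)$ be the least $K$ such that every $U_0$ with $\|U_0\|_{X_1}\le1$ can be steered to $\|U(T)\|_X\le\eta$ by a control that vanishes outside $Z_\eps$ and satisfies $\|f\|_{L^2}\le K$.

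\begin{theorem}\label{cost}
Let $\nu-\frac12\notin\Z$ and let $Z\subset(0,T)$ be finite. There are $c,C,\eps_0>0$ such that the following holds for all $\eps,\eta\in(0,\eps_0)$.
\begin{itemize}
\item[(i)] If $Z$ is resonant, then $\eps^{-c/\eta}\le K(\eps,\eta)\le\eps^{-C/\eta}$.
\item[(ii)] If $Z$ consists of two congruent instants and is not resonant, then $e^{c/(\eps\eta)}\le K(\eps,\eta)\le e^{C/(\eps\eta)}$.
\end{itemize}
\end{theorem}

There is a consequence for the ordinary wave equation. Let $\mathbb B$ be the unit ball of $\R^d$, $d\ge2$, and let $v\in C^\infty(\overline{\mathbb B}\times\R)$ solve the wave equation with $v=0$ on $\partial\mathbb B\times\R$. Say that $v$ is \emph{flat at $t$} if $\partial_t^m\partial_rv(\cdot,t)=0$ on $\partial\mathbb B$ for all $m\ge0$.

\begin{corollary}\label{ball}
Let $d$ be even. If $\partial_rv=0$ on $\partial\mathbb B\times(I\cup(I+2))$ for a nonempty open interval $I$, or if $v$ is flat at $0$ and $4$, then $v=0$. However, some nonzero $v$ is flat at $0$ and $2$.

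Let $d$ be odd. For every finite union $E$ of intervals with $|E|<2$, some nonzero $v$ satisfies $\partial_rv=0$ on $\partial\mathbb B\times E$.
\end{corollary}

The mechanism behind Theorem \ref{pulses} is that, in time $T_*$, high positive and negative frequencies acquire the opposite phases $e^{\pm i\theta}$. To leading order, the boundary signal returns mixed with its Hilbert transform, unless $\sin\theta=0$. This is related to antilocality in the sense of Segal and Goodman \cite{sg}. The leading order does not explain the positive part of Theorem \ref{instants}: at that order, the second instant of a resonant pair only repeats the first. The new information comes from an exponentially small Stokes term in the reflection coefficient.

We are not aware of earlier results of this form, but several works are close in spirit. Time-dependent control regions satisfying a geometric control condition are studied in \cite{lltt}, and impulses distributed in space in \cite{khap}. Here each impulse has only finitely many scalar parameters. The cost $e^{C/\eta}$ is known for smooth wave equations controlled during a long time interval \cite{lebeau,ll}. Landau \cite{landau64} discovered that small perturbations of the integers can give exponentials that are complete on unexpectedly large unions of intervals. Theorem \ref{pulses} is a phenomenon of the dual kind, on small sets. Uniqueness for mean-periodic functions is treated in \cite{volch}, and a failure of unique continuation for spherical means in odd dimensions is proved in \cite{aaks}. Our treatment of resonance uses the Cauchy--Heine proof of the Ramis--Sibuya theorem, see \cite{balser}.

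\medskip
Section \ref{s2} reduces the problem to exponential sums and introduces the reflection coefficients. Section \ref{s3} contains the observability estimates and Section \ref{s4} the obstructions. The main results are deduced in Section \ref{s5}. Classical tools are collected in the Appendix.

\section{Spectral framework}\label{s2}
We recall the spectral description of \eqref{problem} and then express the eigenvalue condition through two holomorphic functions.

\subsection{Functional setting}
Let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$, and put $j_{-k}=-j_k$ and $\Z^*=\Z\setminus\{0\}$. By \cite[Section 2]{lg}, the spatial operator in \eqref{problem} has an orthonormal eigenbasis $(\Phi_k)_{k\ge1}$ in $L^2((0,1);x^\beta dx)$, with eigenvalues $\lambda_k=\kappa^2j_k^2$. The space $\mathcal H^s$ consists of the series $\sum u_k\Phi_k$ with $\sum\lambda_k^s|u_k|^2<\infty$. By \cite[Section 4 and Appendix]{lg}, the Lagrange bracket at the singular end is $[u,\Phi_k](0)=d_kB_\nu u$, where $d_k\asymp k^{\nu+1/2}$. The solution by transposition is thus $u=\sum u_k(t)\Phi_k$, with
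\[
u_k''+\lambda_ku_k=d_kf.
\]
This also defines $u$ when $f$ is a distribution with compact support in $(0,T)$.

For $k\in\Z^*$ set $q_k=(u_{|k|}'-i\kappa j_ku_{|k|})/d_{|k|}$. Then $q_k'=-i\kappa j_kq_k+f$, and $\|U\|_{X_s}$ is equivalent to
\[
\|q\|_s:=\Big(\sum_{k\in\Z^*}|j_k|^{2s}|q_k|^2\Big)^{1/2}.
\]
From now on we use these norms, write $\|\cdot\|=\|\cdot\|_0$, and rescale time so that $\kappa=1$ and $T_*=2$. This changes only the constants in Theorem \ref{cost}. We obtain
\begin{equation}\label{moment}
e^{ij_kT}q_k(T)=q_k(0)+\widehat f(j_k),\qquad \widehat f(z):=\int f(t)e^{izt}\,dt .
\end{equation}
Unless otherwise indicated, the positive constants $c,C$ depend only on $\nu$ and $Z$.

\begin{remark}
In \cite{lg} the pivot for transposition is $\mathcal H^{\nu+1/2}\times\mathcal H^{\nu-1/2}$, and states are measured in that space. We use the pivot $L^2((0,1);x^\beta dx)$. Both choices lead to the moment problem \eqref{moment} in $\ell^2$, so the theorems hold with either convention.
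\end{remark}

\subsection{Duality}
For $a\in\ell^2=\ell^2(\Z^*)$ put
\[
g_a(t)=\sum_{k\in\Z^*}a_ke^{ij_kt}.
\]
The $j_k$ are uniformly separated, so $\|g_a\|_{L^2(t,t+1)}\le C\|a\|$ for all $t$, see \cite{kl}. Let $\mathcal M_Z$ be the space of sequences $\big(\sum_{t\in Z}Q_t(j_k)e^{ij_kt}\big)_k$, where the $Q_t$ are polynomials.

\begin{lemma}\label{dual}
\begin{itemize}
\item[(i)] Approximate controllability from an open set $E$ holds if and only if $g_a|_E=0$ implies $a=0$.
\item[(ii)] Approximate controllability from a finite set $Z$ holds if and only if $\mathcal M_Z\cap\ell^2$ is dense in $\ell^2$.
\item[(iii)] $K(\eps,\eta)$ is the least $K$ such that $\|a\|_{-1}\le K\|g_a\|_{L^2(Z_\eps)}+\eta\|a\|$ for all $a\in\ell^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $\mathcal F:f\mapsto(\widehat f(j_k))_k$ from $L^2(E)$ to $\ell^2$ has transpose $a\mapsto g_a|_E$. So (i) and (ii) follow from \eqref{moment}. For (iii), take $E=Z_\eps$. A number $K$ is admissible exactly when $\{\|q\|_1\le1\}$ is contained in the weakly compact convex set $\mathcal F\{\|f\|_{L^2}\le K\}+\{\|q\|\le\eta\}$. The stated inequality compares the support functions of these two sets.
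\end{proof}

\subsection{Reflection coefficients}
Let $\Sigma$ be the Riemann surface of the logarithm. With $\omega=z-\theta/2-\pi/2$ and $b=2i\sin\theta$, define on $\Sigma$
\[
h=\sqrt{\pi z/2}\;e^{-i\omega}H^{(1)}_\nu,\qquad h_+=\sqrt{\pi z/2}\;e^{i\omega}H_\nu^{(2)},\qquad h_-=h_++be^{2iz}h,\qquad S_\pm=\frac{h_\pm}h .
\]
The Stokes constant $b$ vanishes exactly when $\nu-\frac12\in\Z$. The connection formulas \eqref{connH} become
\begin{equation}\label{conn}
h(ze^{i\pi})=h_+(z),\qquad h_+(ze^{i\pi})=h(z)-be^{-2iz}h_+(z),\qquad h_-(ze^{i\pi})=h(z).
\end{equation}
Since $2J_\nu=H^{(1)}_\nu+H^{(2)}_\nu$ and $e^{-i\theta}+b=e^{i\theta}$, we have
\begin{equation}\label{quant}
h_\pm=e^{\mp i\theta}e^{2ij_k}h\qquad\text{at every point of $\Sigma$ above }j_k,\quad k\in\Z^*.
\end{equation}
Let $V_\pm(r)=\{|z|>r,\ |\arg(\pm z)|<3\pi/4\}$. We lift $V_+$ to $\Sigma$ by $|\arg z|<3\pi/4$, and $V_-$ by $|\arg z-\pi|<3\pi/4$. Intersections of $V_+$ and $V_-$ are taken in the plane.

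\begin{lemma}\label{refl}
\begin{itemize}
\item[(i)] In $|z|\ge1$, the functions $h,h_+$ are bounded for $|\arg z|\le\pi$, and $h,h_-$ are bounded for $|\arg z-\pi|\le\pi$. All three are $O(e^{C|\Im z|})$ for $|z|\ge1$, $|\arg z|\le5\pi$.
\item[(ii)] For a sufficiently large $r_0$, both $|h|$ and $|S_\pm|$ lie in $[\frac12,2]$ on $V_\pm(r_0)$. The functions $S_\pm$ have the same asymptotic power series in $1/z$ on their respective sectors, and
\[
|S_+-S_-|\le Ce^{-|z|}\quad\text{on }V_+(r_0)\cap V_-(r_0).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{hankel} and \eqref{conn}, the function $h_-$ has in $0<\arg z<3\pi$ the expansion that $h_+$ has in $-2\pi<\arg z<\pi$. The identity $h_--h_+=be^{2iz}h$ then shows that both $h_\pm$ are bounded for $0\le\arg z\le\pi$. Together with \eqref{hankel} and \eqref{conn}, this gives the boundedness claims in (i). Iterating \eqref{conn} in both directions gives the exponential bound.

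In (ii), only the last estimate does not follow directly from the expansions. On the upper component of the intersection, $S_--S_+=be^{2iz}$ and $2\Im z\ge|z|$. The lower component is reduced to the upper one by the identity $S_-(z)=1/S_+(-z)$, which follows from \eqref{conn}.
\end{proof}

\section{Observability from congruent instants}\label{s3}
In this section $b\ne0$. We combine the signals at congruent instants into two functions without poles, and show that these functions control the low frequencies of $g_a$.

\subsection{Cancellation of poles}
Let $\|a\|=1$ and define
\[
G_t(z)=\sum_{k\in\Z^*}\frac{a_ke^{ij_kt}}{z-j_k}.
\]
By the Cauchy--Schwarz inequality, $|G_t|\le C$ outside the unit discs centered at the $j_k$. These discs are disjoint and lie in $|z|>1$. For $\Im z>0$ we have $G_t(z)=-i\int_0^\infty g_a(t-s)e^{izs}ds$. Hence
\begin{equation}\label{laplace}
|G_t(z)|\le C\big(\|g_a\|_{L^2(t-\eps,t)}+e^{-\eps\Im z}\big),\qquad \Im z\ge1.
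\end{equation}

Fix a pair or a triple of instants $t_l=t_0-2n_l$, with integers $0=n_0<n_1$ or $0=n_0<n_1<n_2$. Let $n$ be the largest $n_l$. We choose nonzero vectors $p^\pm$ such that
\begin{equation}\label{p}
\sum_lp_l^\pm e^{\mp in_l\theta}=0.
\end{equation}
For a pair we take $p^\pm=(1,-e^{\pm in\theta})$. For a triple we take for $p^+=p^-$ a common nonzero solution of the two equations. Thus \emph{$p^+=p^-$ whenever the pair or triple is resonant}. Set
\[
R_\pm=\sum_lp_l^\pm S_\pm^{n_l}G_{t_l},\qquad \widetilde R_\pm=h^nR_\pm=\sum_lp_l^\pm h_\pm^{n_l}h^{n-n_l}G_{t_l}.
\]
By \eqref{quant} and \eqref{p}, all residues of $\widetilde R_\pm$ vanish. So $\widetilde R_\pm$ are holomorphic on $\Sigma$. Lemma \ref{refl} and the maximum principle on the discs around the $j_k$ give, for $|z|\ge1$,
\begin{equation}\label{bounds}
|\widetilde R_+|\le C\ \ (|\arg z|\le\pi),\qquad |\widetilde R_-|\le C\ \ (|\arg z-\pi|\le\pi),\qquad |\widetilde R_\pm|\le Ce^{C|z|}\ \ (|\arg z|\le4\pi).
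\end{equation}

\subsection{Propagation of smallness}
Let $D_Y=\{|z-iY|\le Y/4\}$, lifted to $\Sigma$ with $0<\arg z<\pi$. This disc lies in both sectors $|\arg(\pm z)|\le5\pi/8$.

\begin{proposition}\label{rigid}
There is $M\ge1$, depending only on $\nu$ and the chosen instants, with the following property. If $\|a\|=1$, $M\le\Lambda\le Y$ and
\[
\max(|R_+|,|R_-|)\le e^{-M\sqrt{\Lambda Y}}\quad\text{on }D_Y,
\]
then $\|a\|_{-1}\le2/\Lambda$.
\end{proposition}
\begin{proof}
We take $M$ large. The constants $c,C$ below do not depend on $M$.

\emph{Step 1: from $D_Y$ to $D_\Lambda$.} By \eqref{bounds}, for a suitable $C$ the function $v(\zeta)=\log(C/|\widetilde R_+(\zeta^2)|)$ is nonnegative and superharmonic, or identically $+\infty$, in $\Re\zeta>1$. It is at least $M\sqrt{\Lambda Y}$ on the disc $|\zeta-\zeta_0|\le\sqrt Y/10$, where $\zeta_0=e^{i\pi/4}\sqrt Y$. The Green function of the half-plane,
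\[
\mathcal G(\zeta)=\frac12\log\Big(1+\frac{4(\Re\zeta-1)(\Re\zeta_0-1)}{|\zeta-\zeta_0|^2}\Big),
\]
is at most $C$ on the boundary of that disc. The minimum principle gives $v\ge cM\sqrt{\Lambda Y}\min(1,\mathcal G)$. If $\zeta^2\in D_\Lambda$, then $\mathcal G(\zeta)\ge c\sqrt{\Lambda/Y}$. The same argument applies to $\widetilde R_-(e^{i\pi}\zeta^2)$, with $\overline{\zeta_0}$ in place of $\zeta_0$. Therefore
\[
|\widetilde R_\pm|\le Ce^{-cM\Lambda}\quad\text{on }D_\Lambda .
\]

\emph{Step 2: the next sheet.} Apply the two-constants theorem to $\widetilde R_-$ in the domain $\{\Lambda/2<|z|<2\Lambda,\ |\arg z|<4\pi\}\setminus D_\Lambda$ of $\Sigma$. This is a dilate of a fixed domain, so \eqref{bounds} gives
\[
|\widetilde R_-(ze^{2\pi i})|\le e^{(C-cM)\Lambda},\qquad z\in D_\Lambda.
\]

\emph{Step 3: elimination.} For $z\in D_\Lambda$ put $\xi=e^{-2iz}S_+(z)$, so that $e^\Lambda\le|\xi|\le e^{3\Lambda}$. By \eqref{conn},
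\[
S_-(z)=e^{2iz}(\xi+b),\qquad h(ze^{2\pi i})=(1-b\xi)h(z),\qquad S_-(ze^{2\pi i})=e^{2iz}\frac{\xi}{1-b\xi}.
\]
In particular $R_+(z)$, $R_-(z)$ and $R_-(ze^{2\pi i})$ are all bounded by $e^{(C-cM)\Lambda}$. We regard them as linear forms in the unknowns $w_l=p_l^+e^{2in_lz}G_{t_l}(z)$.

For a pair, the first two forms are $w_0+\xi^nw_1$ and $w_0+e^{-2in\theta}(\xi+b)^nw_1$. Their determinant is
\[
e^{-2in\theta}(\xi+b)^n-\xi^n,
\]
which is a nonzero polynomial in $\xi$ because $b\ne0$.

For a triple, the three forms are $\sum_l\xi_i^{n_l}w_l$, with $\xi_1=\xi$, $\xi_2=\xi+b$ and $\xi_3=\xi/(1-b\xi)$. Since $\xi_3$ stays bounded as $\xi\to\infty$, expansion along the third row gives the determinant
\[
\xi^{n_1}(\xi+b)^{n_2}-\xi^{n_2}(\xi+b)^{n_1}+O(|\xi|^{n_2-1})=(n_2-n_1)\,b\,\xi^{n_1+n_2-1}\big(1+O(1/|\xi|)\big).
\]
In both cases the determinant has modulus at least $c$ on $D_\Lambda$. Cramer's rule yields $|w_l|\le e^{(C-cM)\Lambda}$.

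\emph{Step 4: the coefficients.} Choose $l$ with $p_l^+\ne0$. The function $W(z)=z^{-\nu}J_\nu(z)G_{t_l}(z)$ is entire, with $|W|\le Ce^{|z|}$, and $|W|\le e^{(C-cM)\Lambda}$ on $D_\Lambda$. The three-circles theorem, with center $i\Lambda$ and radii $\Lambda/4$, $2\Lambda$, $4\Lambda$, gives a bound of the same form for $|z|\le\Lambda$. By \eqref{zeros}, $|W(j_k)|\ge c|j_k|^{-\nu-1/2}|a_k|$. So for $M$ large we have $|a_k|\le e^{-\Lambda}$ whenever $|j_k|\le\Lambda$. Hence $\|a\|_{-1}^2\le Ce^{-2\Lambda}+\Lambda^{-2}\le4\Lambda^{-2}$.
\end{proof}

\subsection{Observability inequalities}
In the resonant case $R_+$ and $R_-$ are exponentially close to each other. This has the following consequence.

\begin{lemma}\label{gevrey}
Let $p^+=p^-$ and $\|a\|=1$. There is a formal power series whose partial sums $P_N$, of degree less than $N$, satisfy
\[
|R_\pm(z)-P_N(1/z)|\le\Big(\frac{CN}{|z|}\Big)^N\qquad\text{for }N\ge1,\quad|z|\ge6r_0,\quad|\arg(\pm z)|\le\frac{5\pi}8 .
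\]
\end{lemma}
\begin{proof}
By Lemma \ref{refl} and \eqref{bounds}, the functions $R_\pm$ are holomorphic and bounded by $C$ on $V_\pm(r_0)$. Since $p^+=p^-$, they differ by at most $Ce^{-|z|}$ on the intersection. Apply Lemma \ref{glue}. Its case $N=0$ shows that $|\Theta|\le C$ for $|z|\ge3r_0$. So $\Theta$ is a convergent power series in $1/z$ whose $m$-th coefficient is at most $C(3r_0)^m$ in modulus. Add this series to the one in Lemma \ref{glue}.
\end{proof}

\begin{proposition}\label{obs}
Suppose that $Z$ contains two congruent instants. There is $C$ such that, for $0<\eps\le1/C$, $\Lambda\ge C$ and $a\in\ell^2$,
\[
\|a\|_{-1}\le\mathcal K\,\|g_a\|_{L^2(Z_\eps)}+\frac2\Lambda\|a\|,\qquad\mathcal K=e^{C\Lambda/\eps}.
\]
If $Z$ is resonant, the same holds with $\mathcal K=\eps^{-C\Lambda}$.
\end{proposition}
\begin{proof}
Let $\|a\|=1$ and $\delta=\|g_a\|_{L^2(Z_\eps)}$. Since $\|a\|_{-1}\le1$, we may assume $\delta\le1/\mathcal K$. It then suffices to check the hypothesis of Proposition \ref{rigid}.

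For the first claim, use a congruent pair in $Z$ and take $Y=4M^2\Lambda/\eps^2$. If $\delta\le e^{-3M^2\Lambda/\eps}$, then \eqref{laplace} gives, on $D_Y$,
\[
|R_\pm|\le Ce^{-3M^2\Lambda/\eps}\le e^{-2M^2\Lambda/\eps}=e^{-M\sqrt{\Lambda Y}}.
\]

For the second claim, use a resonant pair or triple in $Z$. Let $N$ be a large integer, suppose $\delta\le\eps^{2N}$, and put $Y_1=N/\eps^2$. Since $e^{-1/\eps}\le\eps^2$, estimate \eqref{laplace} and Lemma \ref{gevrey} give
\[
|P_N(1/(iy))|\le(C\eps^2)^N,\qquad Y_1\le y\le2Y_1 .
\]
By Chebyshev's bound for the growth of a polynomial outside a segment, $|P_N(1/z)|\le(CY_1/|z|)^N(C\eps^2)^N$ for $|z|\le Y_1$. Using Lemma \ref{gevrey} again, we find $C_1\ge1$ such that
\begin{equation}\label{flat}
|R_\pm(z)|\le(C_1N/|z|)^N
\end{equation}
for $6r_0\le|z|\le Y_1$ and $|\arg(\pm z)|\le5\pi/8$. Now choose
\begin{equation}\label{choice}
N=\lceil4C_1M^2\Lambda\rceil,\qquad Y=4C_1N.
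\end{equation}
If $5C_1\eps^2\le1$, then \eqref{flat} holds on $D_Y$ and gives $|R_\pm|\le e^{-N}\le e^{-M\sqrt{\Lambda Y}}$ there.
\end{proof}

\subsection{Impulses}
We now exhibit impulse controls whose singularities cancel at the last instant, and show that they reach a dense set of states.

\begin{proposition}\label{dense}
If $Z$ is resonant, then $\mathcal M_Z\cap\ell^2$ is dense in $\ell^2$.
\end{proposition}
\begin{proof}
Use a resonant pair or triple in $Z$ and write $p=p^\pm$. Let $\sum_ms_{l,m}z^{-m}$ be the common expansion of $S_+^{n_l}$ and $S_-^{n_l}$. Define
\[
e_m(k)=\sum_lp_ls_{l,m}e^{ij_kt_l},\qquad v_N(k)=\sum_{m=0}^Ne_m(k)j_k^{N-m}.
\]
Then $v_N\in\mathcal M_Z$. By \eqref{quant} and \eqref{p}, $\sum_lp_lS_\pm(j_k)^{n_l}e^{ij_kt_l}=0$ for $\pm j_k>r_0$. Inserting the expansions gives $v_N(k)=O_N(1/|k|)$. Thus $v_N\in\ell^2$.

Suppose that $\|a\|=1$ and $\sum_ka_kv_N(k)=0$ for all $N$. The recurrence $v_m=j_kv_{m-1}+e_m$, with $v_{-1}=0$, gives
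\[
\sum_{m<N}e_m(k)z^{-m}=(z-j_k)\sum_{m<N}v_m(k)z^{-m-1}+j_kv_{N-1}(k)z^{-N}.
\]
Multiplying by $a_k/(z-j_k)$ and summing over $k$, we get
\[
\sum_lp_l\Big(\sum_{m<N}s_{l,m}z^{-m}\Big)G_{t_l}(z)=z^{-N}\sum_k\frac{a_k\,j_kv_{N-1}(k)}{z-j_k}.
\]
The last sum is bounded for $z=iy$, $y\ge1$, because $j_kv_{N-1}(k)$ is bounded. Hence $R_+(iy)=O_N(y^{-N})$ as $y\to\infty$, for every $N$. The formal series in Lemma \ref{gevrey} is therefore zero, and \eqref{flat} holds for all $N$ with no upper restriction on $|z|$. With the choice \eqref{choice}, Proposition \ref{rigid} gives $\|a\|_{-1}\le2/\Lambda$ for all large $\Lambda$. This contradicts $\|a\|=1$.
\end{proof}

\section{Obstructions to controllability}\label{s4}
Here $\nu\ge0$ is again arbitrary. We first construct nonzero signals that cannot be observed, and then bound what two nonresonant pulses can do.

\subsection{Invisible solutions}
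\begin{lemma}\label{invisible}
Let $E$ be a finite union of open intervals with $|E|<2$. Suppose that $E$ contains no congruent instants, or that $\nu-\frac12\in\Z$. Then the space $\{a\in\ell^2:g_a|_E=0\}$ is infinite-dimensional.
\end{lemma}
\begin{proof}
Suppose first that $E$ contains no congruent instants. Choose a nonempty finite union $E'$ of open intervals, disjoint from $E$, such that $E\cup E'$ is a fundamental domain for $\mathbb T=\R/2\Z$, up to finitely many points. We identify $L^p(E\cup E')$ with $L^p(\mathbb T)$. For $2\le p<\infty$ consider the operator
\[
\mathcal T:L^p(\mathbb T)\to L^p(E\cup E'),\qquad \sum_{k\in\Z}a_ke^{i\pi kt}\longmapsto g_a|_{E\cup E'},
\]
which ignores $a_0$. By \eqref{zeros}, $e^{ij_kt}=e^{\pm i\theta t/2}e^{i\pi kt}+O(1/|k|)$ for $\pm k>0$, uniformly on $E\cup E'$. The errors define a norm limit of finite-rank operators from $\ell^2$ to $L^\infty$. Hence $\mathcal T$ is a compact perturbation of $\chi\Pi_++\overline\chi\,\Pi_-$, where $\chi(t)=e^{i\theta t/2}$ on $E\cup E'$ and $\Pi_\pm$ are the Riesz projections. By Theorem \ref{gk}, we can choose $p$ so that $\mathcal T$ is Fredholm. Its range then meets $L^p(E')$ in an infinite-dimensional space, which proves the claim.

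Now let $\nu-\frac12\in\Z$. Then $h$ and $h_+$ are polynomials in $1/z$. By \eqref{quant} there are nonzero polynomials $P,Q$ with $P(j_k)e^{2ij_k}=Q(j_k)$ for all $k$. Thus, as distributions,
\[
P(-i\partial_t)^mg_a(\cdot+2m)=Q(-i\partial_t)^mg_a,\qquad m\ge1.
\]
The first part applies to $E_0=(E+2\Z)\cap(0,2)$, so the space $\mathcal N=\{a:g_a|_{E_0}=0\}$ is infinite-dimensional. On each translate $E_0+2m$, $m\in\Z$, all $g_a$ with $a\in\mathcal N$ solve one nontrivial homogeneous differential equation with constant coefficients. Finitely many such translates cover $E$, up to finitely many points. Therefore $a\mapsto g_a|_E$ has finite rank on $\mathcal N$.
\end{proof}

\begin{lemma}\label{nonres}
If the finite set $Z$ is not resonant, then $\mathcal M_Z\cap\ell^2=\{0\}$. Moreover, there is a rapidly decreasing $a\ne0$ such that $g_a$ vanishes to infinite order on $Z$.
\end{lemma}
\begin{proof}
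Let $v(k)=\sum_{t\in Z}Q_t(j_k)e^{ij_kt}$, where the $Q_t$ are not all zero. Let $m$ be their largest degree and $p_t$ the coefficient of $z^m$ in $Q_t$. Suppose that $v(k)=o(|k|^m)$. By \eqref{zeros},
\[
\sum_{t\in Z}p_te^{\pm i\theta t/2}e^{i\pi kt}\to0\qquad\text{as }k\to\pm\infty.
\]
Taking Ces\`aro means against $e^{-i\pi k\tau}$ gives $\sum_{t\in Z\cap(\tau+2\Z)}p_te^{\pm i\theta t/2}=0$ for every $\tau$ and both signs. Each such class has at most two points. For two points at distance $2n$, the determinant of the two equations has modulus $2|\sin n\theta|\ne0$. So all $p_t$ vanish, which is a contradiction.

It follows that $\mathcal M_Z\cap\ell^2=\{0\}$, and that $\{v\in\mathcal M_Z:\|v\|_{-s}<\infty\}$ is finite-dimensional for each $s$. By the Krein--\v Smulian theorem \cite[IV.6.4]{schaefer}, a subspace of the dual of a Fr\'echet space is weak-$*$ closed if its intersection with the polar of each neighborhood of zero is. Hence $\mathcal M_Z$ is a proper weak-$*$ closed subspace of the dual of the space of rapidly decreasing sequences. Some rapidly decreasing $a\ne0$ therefore annihilates $\mathcal M_Z$, which is the second claim.
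\end{proof}

\subsection{Two nonresonant pulses}
The next result says that, above a frequency of order $1+\eps\log^+\|f\|_{L^2}$, two nonresonant pulses cannot single out one mode.

\begin{proposition}\label{slow}
Let $Z=\{t_0,t_0+2n\}$ with $n\ge1$ an integer and $\sin n\theta\ne0$. There are $C_*,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $L\ge0$, and let $f$ vanish outside $Z_\eps$ with $\|f\|_{L^2}\le e^L$. Suppose that $y_k=e^{-ij_kt_0}\widehat f(j_k)$ satisfies $\|y\|\le2$. Then
\[
|y_{k+1}-y_k|\le\tfrac14\qquad\text{whenever }j_k\ge C_*(1+\eps L).
\]
\end{proposition}
\begin{proof}
Splitting $f$ into its two pulses, write $e^{-izt_0}\widehat f(z)=F_0(z)+e^{2inz}F_1(z)$. For $\eps\le1/4$,
\[
\mathfrak m(r):=\max_{|z|\le r}(|F_0|+|F_1|)\le e^{L+\eps r}.
\]
On $V_\pm(r_0)$ put $\Psi_\pm=F_0+e^{\pm in\theta}S_\pm^nF_1$. By \eqref{quant}, $\Psi_\pm(j_k)=y_k$ for $\pm j_k>r_0$.

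Let $\gamma\in(0,1/100]$ be a number to be fixed at the end, and assume $\eps<\gamma$. The constants $c,C,C_1,C_2$ below do not depend on $\gamma$. Call $r\ge r_0$ \emph{good} if $\mathfrak m(s)\le e^{\gamma s}$ for all $s\ge r$. Every sufficiently large $r$ is good.

\emph{Step 1: if $r$ is good, then $|\Psi_\pm(\pm x)|\le C$ for $x\ge2r$.} We treat $\Psi_+$; the same proof applies to $\Psi_-(-z)$. In the right half-plane,
\[
\mathcal J(z):=\sqrt{\pi z/2}\,J_\nu(z)=\cos\omega+O(e^{|\Im z|}/|z|).
\]
Let $\mathcal Q$ be a rectangle with horizontal sides on $\Im z=\pm x/4$ and vertical sides within $\pi$ of $3x/4$ and $5x/4$, placed where $\Re\omega\in\pi\Z$. For $r_0$ large, $\mathcal Q\subset V_+(r_0)\cap\{|z|\le2x\}$ and $|\mathcal J|\ge ce^{|\Im z|}$ on $\partial\mathcal Q$. So on $\partial\mathcal Q$,
\[
\Big|\frac{e^{-(z-x)^2/x}}{\mathcal J(z)}\Big|\le C\exp\Big(-\frac{(\Re z-x)^2}x-\frac34|\Im z|\Big)\le Ce^{-x/16},\qquad|\Psi_+(z)|\le Ce^{2\gamma x}.
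\]
For $x\notin\{j_k\}$, integrate $\Psi_+(z)e^{-(z-x)^2/x}/((z-x)\mathcal J(z))$ over $\partial\mathcal Q$. This gives
\[
\Psi_+(x)=\sum_{j_k\in\mathcal Q}y_k\frac{\mathcal J(x)\,e^{-(j_k-x)^2/x}}{\mathcal J'(j_k)(x-j_k)}+O(1).
\]
The sum is at most $C\sum_k|y_k|/(1+|x-j_k|)\le C$.

\emph{Step 2: if $r$ is good and $s>3r$, then}
\begin{equation}\label{growth}
\log\mathfrak m(s)\le C\big(1+\gamma r\sqrt{r/s}+\sqrt{\eps Ls}+\eps s\big).
\end{equation}
The functions $F_0+e^{in\theta}S_+^nF_1$ and $F_0+e^{in\theta}S_-^nF_1$ differ by at most $Ce^{-|z|/2}$ on $V_+(r)\cap V_-(r)$. The same holds with $e^{-in\theta}$ in place of $e^{in\theta}$. Two applications of Lemma \ref{glue} give functions $\Theta_\pm$, holomorphic in $|z|>2r$, with
\begin{equation}\label{theta}
|\Theta_\pm-F_0-e^{\pm in\theta}S^nF_1|\le C\qquad\text{for }|z|\ge3r.
\end{equation}
Here $S=S_+$ for $\Re z\ge0$ and $S=S_-$ for $\Re z<0$.

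Let $\rho=2s+L/\eps$. By Step 1, $|\Theta_\pm|\le C$ on the half-line $\pm[3r,\infty)$. Also $|\Theta_\pm|\le Ce^{3\gamma r}$ on $|z|=3r$, and $|\Theta_\pm|\le Ce^{2\eps\rho}$ on $|z|=\rho$. Slit the annulus $3r<|z|<\rho$ along that half-line. At a point of modulus $s$, the inner and outer circles have harmonic measure at most $C\sqrt{r/s}$ and $C\sqrt{s/\rho}$ respectively, see the Appendix. So $\log|\Theta_\pm|$ is bounded on $|z|=s$ by the right side of \eqref{growth}. Since $\sin n\theta\ne0$ and $|S|\ge\frac12$, estimate \eqref{theta} gives $|F_0|+|F_1|\le C(1+|\Theta_+|+|\Theta_-|)$. The maximum principle now proves \eqref{growth}.

\emph{Step 3: descent.} Take $s=C_1r$ in \eqref{growth}, with $C_1$ a large constant. For good $r$ we obtain
\[
\log\mathfrak m(r)\le\gamma r/4+C_2\big(1+\sqrt{\eps Lr}+\eps r\big).
\]
The right side is at most $\gamma r/2$ if $\eps\le\gamma/(8C_2)$ and $r\ge r_1:=C_\gamma(1+\eps L)$, where $C_\gamma\ge2r_0$ is large in terms of $\gamma$. Then $r/2$ is good too, since $\mathfrak m$ is nondecreasing. Starting from $2^Nr_1$ with $N$ large, we conclude that $r_1$ is good.

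\emph{Step 4: conclusion.} Let $x=j_k\ge4r_1$. On the disc $|z-x|\le x/2$ we have $|\Psi_+|\le Ce^{2\gamma x}$, and Step 1 gives $|\Psi_+|\le C$ on its real diameter. The two-constants theorem in each half-disc yields $|\Psi_+(z)|\le Ce^{C\gamma|\Im z|}$ for $|z-x|\le x/4$. If $C_\gamma$ is large, this smaller disc contains all circles of radius $1/\gamma$ centered on $[j_k,j_{k+1}]$. Cauchy's estimate gives $|\Psi_+'|\le C\gamma$ on that interval, so $|y_{k+1}-y_k|\le C\gamma$. Fix $\gamma$ with $C\gamma\le1/4$, and take $C_*=4C_\gamma$.
\end{proof}

\section{Approximate controllability and its cost}\label{s5}
\textbf{Proof of Theorem \ref{pulses}.} Suppose that $\nu-\frac12\notin\Z$ and that $E$ contains a congruent pair $Z$. Then $Z_\eps\subset E$ for small $\eps$. If $g_a|_E=0$, letting $\Lambda\to\infty$ in Proposition \ref{obs} gives $a=0$. In all other cases Lemma \ref{invisible} provides $a\ne0$ with $g_a|_E=0$. Lemma \ref{dual}(i) completes the proof. \qed

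\medskip\noindent
\textbf{Proof of Theorem \ref{instants}.} For $\nu-\frac12\notin\Z$, combine Lemma \ref{dual}(ii), Proposition \ref{dense} and Lemma \ref{nonres}. For $\nu-\frac12\in\Z$, Lemma \ref{invisible} gives $a\ne0$ such that $g_a$ vanishes near $Z$. After convolving $g_a$ with a sufficiently narrow mollifier, we may assume that $a$ is also rapidly decreasing. Then $a$ annihilates $\mathcal M_Z$, so $\mathcal M_Z\cap\ell^2$ is not dense. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{cost}.} Both upper bounds follow from Lemma \ref{dual}(iii) and Proposition \ref{obs} with $\Lambda=2/\eta$.

For the lower bound in (i), let $N\ge1$. By counting dimensions, there is $a$ supported in $1\le k\le N\#Z+1$, with $\|a\|=1$, such that $g_a$ vanishes to order $N$ at each point of $Z$. Its frequencies are at most $C_1N$, so $\|a\|_{-1}\ge1/(C_1N)$. Taylor's formula gives $\|g_a\|_{L^2(Z_\eps)}\le(C\eps)^N$. With $N=\lfloor1/(2C_1\eta)\rfloor$, Lemma \ref{dual}(iii) yields
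\[
K(\eps,\eta)\ge\eta\,(C\eps)^{-N}\ge\eps^{-c/\eta}
\]
for small $\eps$ and $\eta$.

For the lower bound in (ii), write $K=K(\eps,\eta)$. Let $k$ be the largest index with $j_k\le1/(4\eta)$, and let $\mathbf e_k$ be the corresponding unit vector of $\ell^2$. Apply the definition of $K$ to $q(0)=-\mathbf e_k/j_k$, and multiply the resulting control by $j_k$. By \eqref{moment}, we obtain $f$ with
\[
\|f\|_{L^2}\le j_kK,\qquad\|(\widehat f(j_m))_m-\mathbf e_k\|\le\tfrac14.
\]
In the notation of Proposition \ref{slow}, $\|y\|\le2$ and $|y_{k+1}-y_k|\ge1/2$. Hence $j_k<C_*(1+\eps\log^+(j_kK))$. Since $j_k\asymp1/\eta$, this gives $\log K\ge c/(\eps\eta)$ for small $\eps$ and $\eta$. \qed

\medskip\noindent
\textbf{Proof of Corollary \ref{ball}.} Fix a normalized spherical harmonic of degree $\ell$, and let $\nu=\ell+d/2-1$. The corresponding normalized Dirichlet eigenfunctions have frequencies $j_k$, and their normal derivatives are $\pm\sqrt2\,j_k$ times that harmonic. So the corresponding coefficient of $\partial_rv|_{\partial\mathbb B}$ is a sum $g_a$ with $a$ rapidly decreasing, and $a=0$ only if this component of $v$ vanishes. Conversely, every rapidly decreasing $a$ comes from a smooth solution.

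If $d$ is even, every such $\nu$ is an integer. Then $\{0,4\}$ is resonant and $\{0,2\}$ is not. The three assertions follow from Proposition \ref{obs}, Proposition \ref{dense} and Lemma \ref{nonres}, respectively. If $d$ is odd, then $\nu-\frac12\in\Z$. Apply Lemma \ref{invisible} with $\ell=0$ to a small neighborhood of $\overline E$, and mollify in time. \qed

\appendix
\section{Bessel functions and auxiliary results}
The following facts can be found in \cite[Chapter 9]{as} and \cite{watson}. For $\nu\ge0$, the zeros of $J_\nu$ on $(0,\infty)$ are simple, $j_1>2$, and $j_{k+1}-j_k>3$ by Sturm comparison. As $k\to+\infty$,
\begin{equation}\label{zeros}
j_k=\pi k+\theta/2+O(1/k),\qquad\sqrt{\pi j_k/2}\,|J_\nu'(j_k)|\to1.
\end{equation}
The Hankel functions satisfy
\begin{equation}\label{connH}
H^{(1)}_\nu(ze^{i\pi})=-e^{-i\pi\nu}H^{(2)}_\nu(z),\qquad H^{(2)}_\nu(ze^{i\pi})=e^{i\pi\nu}H^{(1)}_\nu(z)+2\cos(\pi\nu)H^{(2)}_\nu(z).
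\end{equation}
There are numbers $\tau_m$, with $\tau_0=1$, such that as $|z|\to\infty$, uniformly in closed subsectors,
\begin{equation}\label{hankel}
h(z)\sim\sum_{m\ge0}\tau_m\Big(\frac iz\Big)^m\quad(-\pi<\arg z<2\pi),\qquad h_+(z)\sim\sum_{m\ge0}\tau_m\Big(\frac{-i}z\Big)^m\quad(-2\pi<\arg z<\pi).
\end{equation}
If $\nu-\frac12\in\Z$, both series terminate and are exact.

We use the two-constants theorem \cite{ransford} in the following form: if $F$ is bounded and holomorphic, then $\log|F|$ is at most the average of its boundary bounds with respect to harmonic measure. In the upper half of the unit disc, the harmonic measure of the semicircle is at most $C\Im\zeta$ for $|\zeta|\le1/2$. Taking square roots, in the disc $|z|<\rho$ slit along a radius the circle has harmonic measure at most $C\sqrt{|z|/\rho}$. Inversion and monotonicity in the domain give the bounds for a slit annulus used in Proposition \ref{slow}.

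The next result is due to Gohberg and Krupnik \cite[Chapter 9]{gk}.

\begin{theorem}\label{gk}
Let $1<p<\infty$. Let $\Pi_+$ be the projection of $L^p(\mathbb T)$ onto the nonnegative frequencies, and $\Pi_-=I-\Pi_+$. Let $\chi$ be unimodular and continuous except for finitely many jumps. If $\chi(t+0)^2/\chi(t-0)^2\notin\{e^{2\pi i/p},e^{-2\pi i/p}\}$ for all $t$, then $\chi\Pi_++\overline\chi\,\Pi_-$ is Fredholm on $L^p(\mathbb T)$.
\end{theorem}

The last lemma is the classical Cauchy--Heine construction \cite{balser}. We include the proof because we need constants independent of $r$.

\begin{lemma}\label{glue}
Let $r\ge1$, and let $\phi_\pm$ be holomorphic on $V_\pm(r)$, with $|\phi_+-\phi_-|\le Ae^{-|z|/2}$ on the intersection. There are a function $\Theta$, holomorphic in $|z|>2r$, and numbers $\rho_m$ such that
\[
\Big|\phi_\pm(z)-\Theta(z)-\sum_{m=1}^N\rho_mz^{-m}\Big|\le A\,C^{N+1}N!\,|z|^{-N-1}
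\]
for $N\ge0$, $|z|\ge3r$ and $|\arg(\pm z)|\le5\pi/8$. The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Let $\Gamma=\{iy:|y|\ge2r\}$, oriented upwards, and put
\[
I(z)=\frac1{2\pi i}\int_\Gamma\frac{\phi_-(\zeta)-\phi_+(\zeta)}{\zeta-z}\,d\zeta .
\]
By Plemelj's formula, the function equal to $\phi_\pm-I$ for $\pm\Re z>0$ extends holomorphically to $|z|>2r$. Call it $\Theta$.

To represent $\phi_+-\Theta$ in $|z|\ge3r$, $|\arg z|\le5\pi/8$, deform each half of $\Gamma$ into an arc of $|\zeta|=2r$ joined to one of the rays $\arg\zeta=\pm11\pi/16$. For $\phi_--\Theta$, use the reflection of this contour in the imaginary axis. On the new contours, $|\zeta-z|\ge c|z|$ and $\int|\zeta|^Ne^{-|\zeta|/2}|d\zeta|\le C^{N+1}N!$. Now insert
\[
\frac1{\zeta-z}=-\sum_{m=1}^N\frac{\zeta^{m-1}}{z^m}+\frac{\zeta^N}{z^N(\zeta-z)}.
\]
By Cauchy's theorem, the resulting coefficients $\rho_m$ are the same for both deformations.
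\end{proof}

\begin{thebibliography}{99}
\bibitem{as} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.
\bibitem{aaks} D. Agrawal, G. Ambartsoumian, V. P. Krishnan and N. Singhal, A simple range characterization for spherical mean transform in odd dimensions and its applications, arXiv:2310.20702.
\bibitem{acl} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{balser} W. Balser, \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}, Springer, 2000.
\bibitem{fms} G. Fragnelli, D. Mugnai and A. Sbai, Boundary controllability for degenerate/singular hyperbolic equations in nondivergence form with drift, arXiv:2402.18247.
\bibitem{gk} I. Gohberg and N. Krupnik, \emph{One-Dimensional Linear Singular Integral Equations}, Vol. II, Birkh\"auser, 1992.
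\bibitem{gueye} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014).
\bibitem{khap} A. Y. Khapalov, Exact controllability of second-order hyperbolic equations with impulse controls, \emph{Appl. Anal.} 63 (1996).
\bibitem{kl} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.
\bibitem{landau64} H. J. Landau, A sparse regular sequence of exponentials closed on large sets, \emph{Bull. Amer. Math. Soc.} 70 (1964).
\bibitem{landau67} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967).
\bibitem{ll} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, \emph{J. Eur. Math. Soc.} 21 (2019).
\bibitem{lebeau} G. Lebeau, Contr\^ole analytique I: estimations a priori, \emph{Duke Math. J.} 68 (1992).
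\bibitem{lltt} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat, Geometric control condition for the wave equation with a time-dependent observation domain, \emph{Anal. PDE} 10 (2017).
\bibitem{lg} M. L\'opez-Garc\'ia, Exact boundary controllability of a singular/degenerate wave equation via singular Sturm--Liouville theory, arXiv preprint, August 2026.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{schaefer} H. H. Schaefer, \emph{Topological Vector Spaces}, Springer, 1971.
\bibitem{sg} I. E. Segal and R. W. Goodman, Anti-locality of certain Lorentz-invariant operators, \emph{J. Math. Mech.} 14 (1965).
\bibitem{volch} V. V. Volchkov, \emph{Integral Geometry and Convolution Equations}, Kluwer, 2003.
\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
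\bibitem{wei} L. Wei, Sharp observation time for wave equations with an inverse-square boundary potential, arXiv:2610.39475.
\end{thebibliography}
\end{document}
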